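# ORDER-OPTIMAL RESTRICTED ISOMETRY BOUNDS FOR HAAR-RANDOM LINEAR ECHO STATE NETWORKS AT FIXED CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent network can hold a sparse input sequence that is much longer than its number of nodes. Existing Restricted Isometry Property (RIP) guarantees for this effect assume independent eigenvalues, which a Haar-random orthogonal matrix does not have. We prove the RIP for linear Echo State Networks with Haar-random connectivity and any unit feed-forward vector chosen independently of the connectivity. For length-$N$ inputs that are $K$-sparse in a basis of coherence $\mu$, conditioning $\delta$ is reached with $O(\delta^{-2}K\mu^2\log(eK/\delta)\log(eN/K))$ nodes. The same bound holds for independent eigenvalues. We also prove a lower bound for every orthogonal network with a uniformly random feed-forward vector. For the canonical basis, fixed $\delta$ and large $K\le\delta N$, the bounds match: a Haar-random network has the RIP once it has of order $K\log K\log(eN/K)$ nodes, and not before.

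*Index Terms*— Compressed Sensing, Echo State Networks, Sequence Memory, Haar Measure

## 1. INTRODUCTION

A recurrent network that processes a time series can use only the part of the past that survives in its present state. The length of that part is its Short Term Memory (STM) capacity. For unstructured inputs, the capacity of a linear network is at most its number of nodes $M$ [1, 2]. Ganguli and Sompolinsky [3] argued, from an approximation of the dynamics, that sparse inputs escape this limit.

Yap, Charles and Rozell [4] treated the exact dynamics with Compressed Sensing (CS) methods. They showed that a linear Echo State Network (ESN) has the Restricted Isometry Property (RIP) with conditioning $\delta$ when

$$M\ge C\delta^{-2}K\mu^2\log^4N. \tag{1}$$

Here $N$ is the input length, $K$ the sparsity, and $\mu$ the coherence of the sparsity basis with sinusoids. Their network has independent eigenvalues on the unit circle, up to conjugation, and a feed-forward vector tuned to its eigenvectors. With a Gaussian feed-forward vector, the bounds in [5, 6] have $\log^5N$ in place of $\log^4N$.

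Random orthogonal networks are usually built differently, by orthogonalizing a Gaussian matrix and choosing the input weights separately. The connectivity is then Haar distributed, so its eigenvalues repel one another, and the input excites the eigenvectors unevenly. Recent CS results reduce the logarithms for randomly sampled Fourier matrices (see Section 3), but they cover neither of these features.

In this paper we analyze the Haar-random linear network itself. For every orthonormal basis, we replace $\log^4N$ in (1) by $\log(eK/\delta)\log(eN/K)$, with no independence of the eigenvalues and no tuning. We then show that both remaining logarithms are necessary for the canonical basis, at fixed $\delta$ and large $K\le\delta N$. This obstruction applies to every orthogonal connectivity matrix when the feed-forward vector is uniformly random.

## 2. ORTHOGONAL ECHO STATE NETWORKS

The state $x[n]\in\mathbb R^M$ of a linear ESN with scalar input $s[n]$ follows

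$$x[n]=Wx[n-1]+z\,s[n],\qquad x[0]=0. \tag{2}$$

We take $W$ orthogonal and $\|z\|_2=1$, and consider two ensembles for $W$.

- **Haar:** $W$ is Haar distributed on $O(M)$ or on $SO(M)$.
- **Independent:** $M=2m$, and the eigenvalues are $e^{\pm \mathrm i\theta_j}$ with $\theta_1,\dots,\theta_m$ independent and uniform on $[0,\pi]$. This is the model of [4–6].

We also consider two kinds of feed-forward vector.

- **Generic:** $z$ is uniform on the unit sphere and independent of $W$.
- **Tuned:** $z=U\mathbf 1/\sqrt M$, as in [4, 5]. Here $U$ is a unitary matrix of eigenvectors of $W$, chosen real or in conjugate pairs.

In the Haar ensemble, any unit vector $z$ independent of $W$ is equivalent to a generic one. To see this, let $O$ be an independent Haar matrix on $O(M)$. Replacing $(W,z)$ by $(OWO^T,Oz)$ only rotates the state, and the new pair consists of a Haar matrix and a generic vector. The generic case therefore includes feeding a single node, or feeding all nodes equally.

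## 3. THE RESTRICTED ISOMETRY PROPERTY

A matrix $B$ satisfies RIP-$(K,\delta)$ if $\big|\|Ba\|_2^2-1\big|\le\delta$ for all $K$-sparse unit vectors $a\in\mathbb C^N$. The link with memory comes from the following standard result [7, Theorem 6.12].

**Theorem 3.1.** *Let $B$ satisfy RIP-$(2K,0.6)$, and let $x=Ba+e$ with $\|e\|_2\le\tau$. Every minimizer $\widehat a$ of $\|a'\|_1$ subject to $\|Ba'-x\|_2\le\tau$ obeys*

$$\|\widehat a-a\|_2\le C\tau+C\|a-a_K\|_1/\sqrt K,$$

*where $a_K$ is a best $K$-term approximation of $a$.*

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

For randomly sampled Fourier matrices at fixed $\delta$, work of Rudelson and Vershynin [8], Bourgain [9], and Haviv and Regev [10] reduced the sufficient number of rows to order $K\log^2K\log N$. For independent samples of an orthonormal system bounded by $\mu$, order $K\mu^2\log^2(2K\mu^2)\log N$ suffices [11].

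The closest result to our upper bound is due to Burstein, Iosevich and Krause [12]. For uniformly sampled rows of a unitary matrix whose entries have equal modulus, they obtain order $\delta^{-5}K\log(2K/\delta)\log(2eN/K)$. They remark that $\delta^{-5}$ can be reduced to $\delta^{-2}\log(2/\delta)$. Their entropic descent is a central ingredient of our proof.

In the other direction, order $K\log N$ random rows are necessary for certain Fourier matrices [13], and order $K\log K\log(N/K)$ for Walsh matrices in a range of $K$ [14]. Those arguments use subgroups. Our lower bound comes from the uneven weights that $z$ places on the frequencies.

## 4. RIP FOR HAAR-RANDOM NETWORKS

Put $s=(s_0,\dots,s_{N-1})=(s[N],\dots,s[1])$. Unrolling (2) gives $x[N]=As$, where

$$A=[\,z\mid Wz\mid\cdots\mid W^{N-1}z\,].$$

For $s\in\mathbb C^N$, define

$$\hat s(\theta)=\sum_{k=0}^{N-1}s_ke^{\mathrm ik\theta},\qquad g_s(\theta)=\tfrac12\big(|\hat s(\theta)|^2+|\hat s(-\theta)|^2\big).$$

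Split $\mathbb R^M$ into orthogonal $W$-invariant lines and planes, on which $W$ has eigenvalues $e^{\pm\mathrm i\theta_j}$ with $\theta_j\in[0,\pi]$. If $P_j$ are the corresponding projections, then

$$\|As\|_2^2=\sum_j\|P_jz\|_2^2\,g_s(\theta_j). \tag{3}$$

For a unitary matrix $\Psi$ with columns $\psi_l$, the coherence of [4] is $\mu(\Psi)=\max_l\sup_\theta|\hat\psi_l(\theta)|\ge1$.

**Theorem 4.1.** *Let $W$ come from either ensemble, and let $z$ be generic or tuned. Fix a unitary $\Psi\in\mathbb C^{N\times N}$, an integer $1\le K\le N$, and $\delta,\eta\in(0,1)$. If*

$$M\ge C\delta^{-2}K\mu^2(\Psi)\left[\log\frac{eK}{\delta}\,\log\frac{eN}{K}+\log\frac1\eta\right], \tag{4}$$

*then $A\Psi$ satisfies RIP-$(K,\delta)$ with probability at least $1-\eta$.*

For the converse, let $L$ divide $N$. Let $\Psi_L$ be block diagonal, with each block equal to the orthogonal Hartley matrix

$$H_L(k,l)=L^{-1/2}\big[\cos(2\pi kl/L)+\sin(2\pi kl/L)\big],\qquad 0\le k,l<L.$$

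Then $\Psi_1$ is the canonical basis. Also $\mu^2(\Psi_L)=L$, since Cauchy–Schwarz gives this as an upper bound and the constant column attains it.

**Theorem 4.2.** *Let $W$ be any fixed orthogonal matrix, and let $z$ be uniform on the unit sphere. Let $K\ge2$ and $\delta\in(0,1)$, and assume $K_\delta:=K/\delta\le N/L$. If*

$$M\le c\,K_\delta L\,\log K_\delta\,\log\frac{eN}{K_\delta L}, \tag{5}$$

*then $A\Psi_L$ fails RIP-$(K,\delta)$ with probability at least $1-2e^{-c\sqrt{K_\delta}}$.*

Since $\log N\le\log(eK)\log(eN/K)$, taking $\eta=1/N$ in (4) costs only a constant. Applying Theorem 4.2 conditionally on $W$ then gives the following.

**Corollary 4.3.** *Fix $\delta\in(0,1)$. Let $W$ be Haar distributed, let $z$ be any fixed unit vector, and let $2\le K\le\delta N$. Put $M_*=K\log K\log(eN/K)$. There are constants $c_\delta,C_\delta>0$ such that:*

- *if $M\ge C_\delta M_*$, then $A$ satisfies RIP-$(K,\delta)$ with probability at least $1-1/N$;*
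- *if $M\le c_\delta M_*$, then $A$ fails RIP-$(K,\delta)$ with probability at least $1-2e^{-c\sqrt K}$.*

We make four comments. First, Theorem 4.1 at order $2K$, combined with Theorem 3.1, gives stable recovery of all compressible inputs from the current state. For time-sparse inputs of density $\alpha=K/N\le\delta$, with $K$ large and $\delta$ fixed, the ratio $N/M$ at the RIP threshold is of order $1/(\alpha\log(e/\alpha)\log K)$.

Second, the coherence does not appear inside the logarithms of (4). For fixed $\delta$ and $\epsilon>0$, the bounds (4) and (5) have the same order for $\Psi_L$ whenever $K_\delta L\le N^{1-\epsilon}$ and $\eta=1/N$. In this range, for generic $z$ and large $K$, the joint dependence on $K$, $\mu$ and $N$ cannot be improved.

Third, the results extend to a locally connected network. Killip and Nenciu [15] show that the spectral measure of a Haar matrix in $SO(2m)$ at $e_1$ has the same law as that of a five-diagonal orthogonal matrix built from independent parameters. By (3), the RIP depends only on this measure. Hence (4) and Corollary 4.3 apply to that five-diagonal network, driven at its first node.

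Fourth, Theorem 4.2 concerns the RIP with a generic feed-forward vector. It does not apply to the tuned vector, and it does not exclude recovery with fewer nodes by arguments that avoid the RIP.

## 5. PROOF OF THE UPPER BOUND

We first replace the eigenvalues by independent points with random signs. We then bound the resulting sum, whose coefficients are symmetric exponential variables. In this section, $\int$ denotes integration over $[0,\pi]$ against $d\theta/\pi$, and densities refer to that measure.

### 5.1. The eigenvalues

Condition on $\det W$. List the angles $\theta_1,\dots,\theta_m\in(0,\pi)$ of the nonreal eigenvalue pairs in random order, so that they are exchangeable. Almost surely $M-2\le2m\le M$.

**Lemma 5.1.** *In both ensembles, the conditional density of $\theta_{i+1}$ given $\theta_1,\dots,\theta_i$ is $\rho_i/(m-i)$, where*

$$2m\ge\rho_0\ge\rho_1\ge\cdots\ge\rho_{m-1}\ge0,\qquad \int(\rho_0-m)^2\le m/2.$$

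*Proof.* In the independent ensemble, take $\rho_i=m-i$. In the Haar ensemble, Weyl's formula [16, Ch. 3] gives the joint density $\frac1{m!}\det[\phi_k(\theta_j)]^2$. The orthonormal functions $\phi_1,\dots,\phi_m$ are as follows.

| $M$ | $\det W$ | $\phi_k(\theta)$ |
|---|---|---|
| $2m$ | $1$ | $1$ for $k=1$, and $\sqrt2\cos((k-1)\theta)$ for $k>1$ |
| $2m+2$ | $-1$ | $\sqrt2\sin(k\theta)$ |
| $2m+1$ | $1$ | $\sqrt2\sin((k-\frac12)\theta)$ |
| $2m+1$ | $-1$ | $\sqrt2\cos((k-\frac12)\theta)$ |

Write $\phi=(\phi_1,\dots,\phi_m)$. As in [17], let $\rho_i(\theta)$ be the squared distance from $\phi(\theta)$ to the span of $\phi(\theta_1),\dots,\phi(\theta_i)$. The squared determinant equals $\prod_{i<m}\rho_i(\theta_{i+1})$, and orthonormality gives $\int\rho_i=m-i$ almost surely. This identifies the conditional densities.

The distances decrease with $i$, and $\rho_0=\sum_k\phi_k^2\le2m$. Finally, $\rho_0-m=\sum_k(\phi_k^2-1)$ is a signed sum of at most $m$ cosines with distinct positive integer frequencies. These are orthogonal and have squared norm $1/2$. ∎

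The next lemma is in the spirit of Hoeffding's comparison of sampling with and without replacement [18]. Its martingale is of the kind used for negatively dependent measures in [19, 20].

**Lemma 5.2.** *Let $m\ge2$, and let $V$ be a continuous map from $[0,\pi]$ to a finite-dimensional real vector space. Let $w_j\ge0$ be i.i.d. with mean one and all moments finite. Let $\omega_j$ be uniform angles and $\varepsilon_j$ uniform signs. Assume these variables are mutually independent and independent of $(\theta_j)$. For every convex $\Phi$ of at most polynomial growth,*

$$\mathbb E\,\Phi\Big(\sum_{j\le m}w_jV(\theta_j)-\int V\rho_0\Big)\le\mathbb E\,\Phi\Big(16\sum_{j\le m}\varepsilon_jw_jV(\omega_j)\Big).$$

*Proof.* Put $h=\lceil m/2\rceil$, $X=\sum_{j\le h}w_jV(\theta_j)$ and $\bar\rho_i=\rho_i/(m-i)$. Let $\mathcal F_i$ be generated by $(\theta_j,w_j)_{j\le i}$. By exchangeability, every later angle has conditional density $\bar\rho_i$ given $\mathcal F_i$. For $0\le i<h$, the increments of $\mathbb E[X\mid\mathcal F_i]$ are therefore

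$$d_{i+1}=w_{i+1}V(\theta_{i+1})-\int Vq_i,\qquad q_i=(h-i)\bar\rho_i-(h-i-1)\bar\rho_{i+1}.$$

We have $q_i\ge0$, because $\rho_{i+1}\le\rho_i$ and $\frac{h-i-1}{m-i-1}\le\frac{h-i}{m-i}$. Also $\int q_i=1$, $\mathbb E[q_i\mid\mathcal F_i]=\bar\rho_i$, and $\bar\rho_i\le4$.

Let $F$ be convex with polynomial growth, and let $a$ be $\mathcal F_i$-measurable. Jensen's inequality gives

$$F(a+d_{i+1})\le\tfrac12F\big(a+2w_{i+1}V(\theta_{i+1})\big)+\tfrac12\int\mathbb E_wF\big(a-2wV(\theta)\big)\,q_i(\theta).$$

Define $\Delta_t(\theta)=\mathbb E_{\varepsilon,w}F(a+t\varepsilon wV(\theta))-F(a)$. This is nonnegative, convex in $t$, and zero at $t=0$. Hence

$$\mathbb E[F(a+d_{i+1})\mid\mathcal F_i]-F(a)\le\int\Delta_2\,\bar\rho_i\le4\int\Delta_2\le\int\Delta_8.$$

We can now replace $d_h,d_{h-1},\dots,d_1$, in that order, by the independent variables $8\varepsilon_jw_jV(\omega_j)$. At each step, averaging over the terms already replaced leaves a convex function. Thus

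$$\mathbb EF(X-\mathbb EX)\le\mathbb EF\Big(8\sum_{j\le h}\varepsilon_jw_jV(\omega_j)\Big).$$

The centered sum over all $m$ indices is $m/h$ times the average of the centered sums over all $h$-subsets. Each of those has the law of $X-\mathbb EX$. Apply Jensen's inequality and the last display with $F(a)=\Phi(ma/h)$. Increasing $8m/h$ to $16$ and adding the remaining independent centered terms can only increase the expectation. ∎

### 5.2. A quadratic process with exponential coefficients

Let $\xi_1,\dots,\xi_m$ be independent with density $\frac12e^{-|t|}$ on $\mathbb R$. We use three standard facts.

**(F1)** Bernstein's inequality gives $\|\langle\xi,a\rangle\|_{L^p}\le C(\sqrt p\|a\|_2+p\|a\|_\infty)$ for $p\ge1$.

**(F2)** If $\zeta$ is $\lambda$-Lipschitz with $\zeta(0)=0$, and $Y$ is bounded, then

$$\mathbb E\sup_{y\in Y}\Big|\sum_j\xi_j\zeta(y_j)\Big|\le2\lambda\,\mathbb E\sup_{y\in Y}\Big|\sum_j\xi_jy_j\Big|.$$

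This is the contraction principle [21, Theorem 4.12], applied conditionally on $(|\xi_j|)$.

**(F3)** If $F=\sup_{a\in\mathcal A}|\langle\xi,a\rangle|$ with $\mathcal A$ bounded, and $r\ge1$, then with probability at least $1-e^{-r}$,

$$F\le\mathbb EF+C\Big(\sqrt r\sup_{\mathcal A}\|a\|_2+r\sup_{\mathcal A}\|a\|_\infty\Big).$$

This is Talagrand's concentration inequality for the exponential measure (see [22]).

**Lemma 5.3.** *Let $B$ be a real $m\times d$ matrix with entries in $[-1,1]$ and columns of squared norm at most $\sigma$. For an integer $1\le k\le d$, put*

$$\ell=\log(ed/k),\qquad b=\log(ek+\sigma/\ell),$$

*and let $Y$ be the set of vectors $Bx/\sqrt k$ with $x\in\mathbb R^d$ $k$-sparse and $\|x\|_2\le1$. For $u\ge1$, with probability at least $1-3e^{-u}$, every $y\in Y$ satisfies*

$$\Big|\sum_j\xi_jy_j^2\Big|\le C\Big(\|y\|_2\sqrt{\ell b+u}+\ell b+u\Big).$$

The slicing by amplitude in the proof goes back to [9, 10]. The entropy bound (6) and Step 2 adapt the descent of [12]. Step 1 uses Maurey's idea of sampling columns to make $b$ depend on $\sigma$ rather than $m$, which keeps $\mu$ out of the logarithms.

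*Proof.* Let $\beta_1,\dots,\beta_{2d}$ be the columns of $B$ and their negatives. Given $y=Bx/\sqrt k$, put mass $|x_l|/\sqrt k$ on column $l$ taken with the sign of $x_l$. Spread the remaining mass uniformly over all $2d$ vectors. This gives a probability vector $\nu$ with $y=\sum_\alpha\nu_\alpha\beta_\alpha$ and $\|\nu\|_2^2\le2/k+1/d$. In particular, $\|y\|_\infty\le1$ and $\|y\|_2^2\le\sigma$. By Jensen's inequality,

$$\sum_\alpha\nu_\alpha\log(2d\nu_\alpha)\le\log(2d\|\nu\|_2^2)\le\log(6d/k)\le2\ell. \tag{6}$$

Let $J=\lceil b\rceil\le2b$ and $t_i=2^{-i}$. On $[-1,1]$ we have $t^2=\sum_{i=0}^J\zeta_i(t)$, where

$$\zeta_0(t)=\min(t^2,t_J^2),\qquad \zeta_i(t)=\min(t^2,4t_i^2)-\min(t^2,t_i^2)\quad(1\le i\le J).$$

For $i\ge1$, the function $\zeta_i$ is $4t_i$-Lipschitz, takes values in $[0,3t_i^2]$, and vanishes on $[-t_i,t_i]$. Below, sums over $i$ run from $1$ to $J$.

*Step 1: restricting the rows.* For a set $Q$ of columns, define

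$$I_i(Q)=\{j:\ |B_{jl}|>t_i/2\text{ for some }l\in Q\}.$$

If $d\le k^2$, let the family $\mathcal Q_i$ contain only the set of all columns. If $d>k^2$, let it contain all nonempty sets of at most $2^{i+1}J$ columns; in this case $\log d\le2\ell$. In both cases, for $Q\in\mathcal Q_i$,

$$\log|\mathcal Q_i|\le C2^ib\ell,\qquad |I_i(Q)|\le4^{i+1}\sigma|Q|\le\ell e^{C_1b}, \tag{7}$$

with an absolute $C_1\ge1$. The last inequality uses $\sigma\le\ell e^b$, $k\le e^b$ and $i\le J\le2b$.

We claim that, outside an event of probability $e^{-u}$, every $y\in Y$ admits nested sets $Q_1\subseteq\dots\subseteq Q_J$, with $Q_i\in\mathcal Q_i$, such that

$$\sum_i\ \sum_{j\notin I_i(Q_i)}|\xi_j|\,\zeta_i(y_j)\le C(\ell+u). \tag{8}$$

If $d\le k^2$, the left side is zero. Otherwise, draw signed columns independently from $\nu$, and let $Q_i$ consist of the columns seen in the first $2^{i+1}J$ draws. If $|y_j|>t_i$, one draw has $|\beta_\alpha(j)|>t_i/2$ with probability at least $t_i/2$. So $j\notin I_i(Q_i)$ with probability at most $e^{-J}\le e^{-b}$.

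Since $\sum_i\zeta_i(y_j)\le y_j^2\le\sum_\alpha\nu_\alpha\beta_\alpha(j)^2$, some outcome of the draws makes the left side of (8) at most

$$e^{-b}\max_l\sum_j|\xi_j|B_{jl}^2.$$

For each $l$, we have $\mathbb E\exp(\frac12\sum_j|\xi_j|B_{jl}^2)=\prod_j(1-B_{jl}^2/2)^{-1}\le e^\sigma$. The maximum is therefore at most $2(\sigma+\log d+u)$ with probability at least $1-e^{-u}$. This proves the claim.

*Step 2: describing the level sets.* Fix $y$ and such sets $Q_i$. The sets $I_i=I_i(Q_i)$ increase with $i$. For $\lambda\in\mathbb R^m$, define

$$\Lambda(\lambda)=\log\Big(\frac1{2d}\sum_\alpha e^{\langle\lambda,\beta_\alpha\rangle}\Big),\qquad G(\lambda)=\langle\lambda,y\rangle-\Lambda(\lambda).$$

Then $G(0)=0$, and $G\le2\ell$ by (6) and the Gibbs variational inequality. Also $\partial_j^2\Lambda\le1$, since this derivative is the variance of a variable in $[-1,1]$.

Start at $\lambda=0$ and perform stages $i=1,\dots,J$, with $\tau_i=t_i/4$. In stage $i$, as long as some $j\in I_i$ has $|\partial_jG(\lambda)|>\tau_i$, change $\lambda_j$ by $\tau_i$ in the direction of that derivative. Each move raises $G$ by at least $\tau_i^2/2$. The process therefore stops, and the numbers $n_i$ of moves satisfy $\sum_in_i\tau_i^2\le4\ell$.

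After stage $i$ we have $\lambda=\tau_iv_i$ for an integer vector $v_i$ supported on $I_i$. Since $\tau_i\|v_i\|_1\le\sum_{i'\le i}n_{i'}\tau_{i'}$,

$$\sum_i\tau_i^2\|v_i\|_1\le\sum_{i'}n_{i'}\tau_{i'}\sum_{i\ge i'}\tau_i\le8\ell. \tag{9}$$

For any triple $(i,Q,v)$, define the deterministic set

$$S(i,Q,v)=\{j\in I_i(Q):\ |\partial_j\Lambda(\tau_iv)|>3\tau_i\}.$$

The stopping rule says that $|y_j-\partial_j\Lambda(\tau_iv_i)|\le\tau_i$ on $I_i$. Hence $S_i=S(i,Q_i,v_i)$ satisfies

$$I_i\cap\{j:|y_j|>t_i\}\subseteq S_i\subseteq\{j:|y_j|>t_i/2\}. \tag{10}$$

Summing a geometric series for each $j$ gives

$$\sum_it_i^2|S_i|\le6\|y\|_2^2. \tag{11}$$

*Step 3: one fixed set.* Fix a set $S$ of rows, and put $X_l=\sum_{j\in S}\xi_jB_{jl}$. By Cauchy–Schwarz and Hölder on the support of $x$,

$$\sup_{y\in Y}\Big|\sum_{j\in S}\xi_jy_j\Big|\le\Big(\frac1k\sum_{l\le d}|X_l|^{2\ell}\Big)^{1/(2\ell)}.$$

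Since $(d/k)^{1/(2\ell)}\le\sqrt e$, (F1) bounds the expectation by $C(\sqrt{\ell\min(|S|,\sigma)}+\ell)$. By (F2) and (F3), for $i\ge1$ and $r\ge1$, with probability at least $1-e^{-r}$,

$$\sup_{y\in Y}\Big|\sum_{j\in S}\xi_j\zeta_i(y_j)\Big|\le C\Big(t_i\sqrt{|S|}\sqrt{\ell+t_i^2r}+t_i\ell+t_i^2r\Big). \tag{12}$$

For $\zeta_0$, take all rows. This function is $2t_J$-Lipschitz and bounded by one. Moreover, $\sum_j\zeta_0(y_j)^2\le t_J^2\sigma\le\ell$. The same facts give, with probability at least $1-e^{-u}$,

$$\sup_{y\in Y}\Big|\sum_j\xi_j\zeta_0(y_j)\Big|\le C(\ell+u). \tag{13}$$

*Step 4: all sets at once.* Apply (12) to $S(i,Q,v)$ for every $i$, every $Q\in\mathcal Q_i$, and every integer vector $v$ supported on $I_i(Q)$. Use

$$r(i,v)=C_1b\|v\|_1+4\ell+\log|\mathcal Q_i|+i+u.$$

By (7), for each $i$ and $Q$,

$$\sum_ve^{-C_1b\|v\|_1}\le(1+4e^{-C_1b})^{|I_i(Q)|}\le e^{4\ell}.$$

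The failure probabilities thus sum to at most $e^{-u}$. Because all triples are covered, the choices in Steps 1 and 2 may depend on $\xi$.

For a given $y$, write $r_i=r(i,v_i)$. By (7), (9) and $J\le2b$,

$$\sum_i(\ell+t_i^2r_i)\le C(\ell b+u). \tag{14}$$

By (10), $\zeta_i(y_j)=0$ on $I_i\setminus S_i$. So $\sum_j\xi_jy_j^2$ consists of the terms controlled by (8) and (13), together with $\sum_i\sum_{j\in S_i}\xi_j\zeta_i(y_j)$. Sum (12) over $i$, and apply Cauchy–Schwarz with (11) and (14). This gives the stated bound. ∎

### 5.3. Proof of Theorem 4.1

Let $T$ be the set of signals $\Psi a$ with $a$ a $K$-sparse unit vector. Put $\mu=\mu(\Psi)$, $\kappa=K\mu^2$, $\ell=\log(eN/K)$ and $p=\log(3/\eta)$. For $s\in T$, we have $0\le g_s\le\kappa$ and $\int g_s=1$. Define

$$b_0=\log\Big(2eK+\frac{2m}{\mu^2\ell}\Big),\qquad D=\kappa(\ell b_0+p),\qquad \epsilon_0=\sqrt{D/m}.$$

With $t=m/(\mu^2\ell)$, we have $\epsilon_0^2=K\log(2eK+2t)/t+\kappa p/m$. The first term decreases in $t$, and (4) makes $t$ at least a large multiple of $\delta^{-2}K\log(eK/\delta)$. So $\epsilon_0/\delta$ is smaller than any prescribed constant once $C$ in (4) is large.

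*The independent sum.* Let $\omega_j$ be independent uniform angles, independent of $\xi$, and set

$$Z=\sup_{s\in T}\Big|\sum_{j\le m}\xi_jg_s(\omega_j)\Big|,\qquad R=\sup_{s\in T}\sum_{j\le m}g_s(\omega_j).$$

Condition on $\omega$. The vector $x=(\operatorname{Re}a,\operatorname{Im}a)\in\mathbb R^{2N}$ is a $2K$-sparse unit vector. The real and imaginary parts of $(\hat s(\pm\omega_j))_j$ have the form $\mu B^{(r)}x$, for four real matrices $B^{(r)}$ with entries in $[-1,1]$. Since each $\psi_l$ lies in $T$, their columns have squared norm at most $\sigma=2R/\mu^2$. With $y^{(r)}=B^{(r)}x/\sqrt{2K}$,

$$g_s(\omega_j)=\kappa\sum_{r=1}^4\big(y^{(r)}_j\big)^2,\qquad \kappa\|y^{(r)}\|_2^2\le R.$$

Apply Lemma 5.3 to each matrix with $d=2N$ and $k=2K$, and integrate the tail. Here $b\le b_0+R/m$, so $\kappa(\ell b+p)\le D(1+R/m)$. We obtain

$$(\mathbb E_\xi Z^p)^{1/p}\le C\sqrt{RD(1+R/m)}+CD(1+R/m)\le C\epsilon_0(m+R).$$

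We close the estimate as in [8]. Since $\mathbb E[\xi_j\mid\operatorname{sign}\xi_j]=\operatorname{sign}\xi_j$, Jensen's inequality gives

$$\Big\|\sup_{s\in T}\Big|\sum_j\varepsilon_jg_s(\omega_j)\Big|\Big\|_{L^p}\le\|Z\|_{L^p}. \tag{15}$$

Symmetrization then yields $\|R\|_{L^p}\le m+2\|Z\|_{L^p}$. The norm $\|Z\|_{L^p}$ is finite because $Z\le\kappa\sum_j|\xi_j|$. As $\epsilon_0$ is small, we conclude that

$$\|Z\|_{L^p}\le C\epsilon_0m. \tag{16}$$

*The network.* Write $z=\gamma/\|\gamma\|_2$. In the generic case $\gamma$ is standard Gaussian, and in the tuned case $\gamma=U\mathbf 1$. For the $m$ invariant planes, put $w_j=\|P_j\gamma\|_2^2/2$. In the generic case these are i.i.d. exponential variables of mean one, independent of the angles. In the tuned case they equal one.

Let $P_*$ project onto the eigenspaces of $\pm1$, whose total dimension is at most two. By (3),

$$\|\gamma\|_2^2\,\|As\|_2^2=2\sum_{j\le m}w_jg_s(\theta_j)+E_s,\qquad0\le E_s\le\kappa\|P_*\gamma\|_2^2. \tag{17}$$

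Now $g_s(\theta)=s^*V(\theta)s$, where $V(\theta)_{kl}=\cos((k-l)\theta)$. Apply Lemma 5.2 with $\Phi(X)=\sup_{s\in T}|s^*Xs|^p$. In the generic case $\varepsilon_jw_j$ has the law of $\xi_j$, and in the tuned case we use (15). By (16) and Markov's inequality, with probability at least $1-e^{-p}$,

$$\sup_{s\in T}\Big|\sum_jw_jg_s(\theta_j)-\int g_s\rho_0\Big|\le C\epsilon_0m.$$

Since $\int g_s^2\le\kappa$, Lemma 5.1 and Cauchy–Schwarz give $|\int g_s\rho_0-m|\le\sqrt{\kappa m/2}\le\epsilon_0m$. Finally, outside an event of probability $2e^{-p}$,

$$\|P_*\gamma\|_2^2\le Cp,\qquad \big|\|\gamma\|_2^2-M\big|\le C(\sqrt{Mp}+p).$$

These are chi-square tail bounds in the generic case, and they hold surely in the tuned case.

Recall that $\kappa p\le\epsilon_0^2m$ and $|M-2m|\le2$. Both $\|\gamma\|_2^2$ and the right side of the identity in (17) are therefore within $C\epsilon_0M$ of $M$, uniformly over $T$. Dividing gives $\sup_{s\in T}\big|\|As\|_2^2-1\big|\le C\epsilon_0\le\delta$, with probability at least $1-3e^{-p}=1-\eta$. ∎

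## 6. PROOF OF THE LOWER BOUND

In the canonical basis, a sparse input can be timed to add up in phase at about $\log(N/K)$ frequencies of our choice. We choose the frequencies that $z$ excites most strongly. Near the threshold, their weights exceed the average by a factor of order $\log K$.

*Proof of Theorem 4.2.* We may assume that $K_\delta$ exceeds a large absolute constant, since otherwise the probability bound is trivial for small $c$. Put

$$N'=N/L,\qquad r_0=1+\lfloor\log_6(N'/K_\delta)\rfloor\ge\tfrac13\log(eN'/K_\delta).$$

*Step 1: averages of columns.* Suppose a real matrix satisfies RIP-$(K,\delta)$. We show that the average $\bar a$ of any $t\ge K_\delta/6$ distinct columns obeys

$$\|\bar a\|_2^2\le16/K_\delta. \tag{18}$$

If $t<K$, the RIP gives $\|\bar a\|_2^2\le2/t$, which suffices. If $t\ge K$, let $g_1$ and $g_2$ be the mean diagonal and mean off-diagonal entries of the Gram matrix of these columns. Averaging the upper RIP inequality over indicators of $K$-subsets gives $g_1+(K-1)g_2\le1+\delta$. Since $|g_1-1|\le\delta$, we get $g_2\le2\delta/(K-1)\le4/K_\delta$. Hence

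$$\|\bar a\|_2^2=g_1/t+(1-1/t)g_2\le2/t+4/K_\delta\le16/K_\delta.$$

*Step 2: aligning phases.* Say that a column $h$ of $H_L$ *serves* $\theta$ if $|\hat h(\theta)|^2\ge L/5$. Every $\theta$ is served by some column. Indeed, one of the vectors $f_l=(L^{-1/2}e^{2\pi\mathrm ikl/L})_k$ has $|\hat f_l(\theta)|\ge2\sqrt L/\pi$. In terms of the Hartley columns,

$$f_l=\tfrac{1+\mathrm i}2h_l+\tfrac{1-\mathrm i}2h_{-l}.$$

So one of $h_{\pm l}$ has $|\hat h(\theta)|^2\ge2L/\pi^2\ge L/5$.

Let $\mathcal J$ index at most $r_0$ of the invariant subspaces in (3), with all their angles served by one column $h$. We claim that RIP-$(K,\delta)$ for $A\Psi_L$ implies

$$\sum_{j\in\mathcal J}\|P_jz\|_2^2\le\frac{110}{LK_\delta}. \tag{19}$$

We use Dirichlet's pigeonhole argument. Divide the circle into six equal arcs, and classify $k\in\{0,\dots,N'-1\}$ by the arcs containing $e^{\mathrm ikL\theta_j}$ for $j\in\mathcal J$. Some class $\mathcal T$ has at least $N'/6^{r_0}\ge K_\delta/6$ elements.

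Let $s$ be the average of the columns of $\Psi_L$ that place $h$ in the blocks $k\in\mathcal T$. This vector is real, and for $j\in\mathcal J$,

$$g_s(\theta_j)=|\hat h(\theta_j)|^2\,\Big|\frac1{|\mathcal T|}\sum_{k\in\mathcal T}e^{\mathrm ikL\theta_j}\Big|^2\ge\frac L5\cos^2\frac\pi6=\frac{3L}{20}.$$

Now (3) and (18), with $\bar a=As$, give (19).

*Step 3: finding large weights.* There are between $M/2$ and $M$ invariant subspaces, so one of them has $\|P_jz\|_2^2\ge1/M$. If $M<LK_\delta/110$, this contradicts (19), and the RIP fails surely.

Assume then that $M\ge LK_\delta/110$, and put $m'=\lceil M/(2L)\rceil$. Since $K_\delta$ is large, $16\le m'\le M/L$. Some column $h$ serves the angles of $m'$ subspaces. Fix these subspaces, which depend only on $W$, and set

$$r=\min(r_0,\lfloor m'/16\rfloor),\qquad t=m'/r\ge16.$$

Write $z=\gamma/\|\gamma\|_2$ with $\gamma$ standard Gaussian. Choosing a unit vector in each subspace gives $\|P_j\gamma\|_2^2\ge\gamma_j^2$, for independent standard normal variables $\gamma_j$. We use the elementary bound $\mathbb P(\gamma_j^2\ge v)\ge\frac12e^{-v}$.

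The number of indices with $\gamma_j^2\ge\frac12\log t$ is thus binomial, with mean at least $\frac12\sqrt{m'r}\ge2r$. By Chernoff's bound, it is at least $r$ except with probability $e^{-\sqrt{m'}/16}$. Also $\|\gamma\|_2^2\le2M$ except with probability $e^{-cM}$. Both conclusions hold with probability at least $1-2e^{-c\sqrt{K_\delta}}$.

On this event, some set $\mathcal J$ of $r$ indices has

$$\sum_{j\in\mathcal J}\|P_jz\|_2^2\ge\frac{r\log t}{4M}\ge\frac{\log t}{8Lt}.$$

If the RIP also holds, (19) gives $t/\log t\ge K_\delta/880$. Therefore $t\ge c'K_\delta\log K_\delta>32$ for an absolute $c'>0$. This rules out $r=\lfloor m'/16\rfloor$, so $r=r_0$. Consequently,

$$M\ge Lm'=Lr_0t\ge\frac{c'}3\,K_\delta L\,\log K_\delta\,\log\frac{eN}{K_\delta L}.$$

This contradicts (5) when $c<c'/3$. ∎

## 7. CONCLUSIONS

Linear ESNs have the RIP without independent eigenvalues or a tuned feed-forward vector. At fixed conditioning, a Haar-random network needs at most of order $K\mu^2\log(eK)\log(eN/K)$ nodes in any orthonormal basis. For time-sparse inputs with large $K\le\delta N$ and a generic feed-forward vector, this order is also necessary, and no other orthogonal connectivity can lower it.

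Several questions are left open. Our upper and lower bounds differ by a factor $1/\delta$ and in the argument of the last logarithm, so the dependence on the conditioning is not determined. We give no lower bound for tuned feed-forward vectors. Non-orthogonal connectivity and nonlinear activations also lie outside the analysis, since the identity (3) does not hold for them.

## 8. REFERENCES

[1] H. Jaeger, "Short term memory in echo state networks," GMD Report 152, 2002.

[2] O. L. White, D. D. Lee, and H. Sompolinsky, "Short-term memory in orthogonal neural networks," *Phys. Rev. Lett.*, vol. 92, 148102, 2004.

[3] S. Ganguli and H. Sompolinsky, "Short-term memory in neuronal networks through dynamical compressed sensing," in *Adv. Neural Inform. Process. Syst.*, 2010.

[4] H. L. Yap, A. S. Charles, and C. J. Rozell, "The restricted isometry property for echo state networks with applications to sequence memory capacity," in *Proc. IEEE Statistical Signal Process. Workshop*, 2012.

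[5] A. S. Charles, H. L. Yap, and C. J. Rozell, "Short term memory capacity in networks via the restricted isometry property," *Neural Computation*, vol. 26, 2014.

[6] A. S. Charles, D. Yin, and C. J. Rozell, "Distributed sequence memory of multidimensional inputs in recurrent networks," *J. Mach. Learn. Res.*, vol. 18, 2017.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[9] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*. Springer, 2014.

[10] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Geometric Aspects of Functional Analysis*. Springer, 2017.

[11] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, 2021.

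[12] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[13] A. S. Bandeira, M. E. Lewis, and D. G. Mixon, "Discrete uncertainty principles and sparse signal processing," *J. Fourier Anal. Appl.*, vol. 24, 2018.

[14] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," *Discrete Analysis*, 2023.

[15] R. Killip and I. Nenciu, "Matrix models for circular ensembles," *Int. Math. Res. Not.*, 2004.

[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[17] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probab. Surveys*, vol. 3, 2006.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

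[19] R. Pemantle and Y. Peres, "Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures," *Combin. Probab. Comput.*, vol. 23, 2014.

[20] R. Kyng and Z. Song, "A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees," in *Proc. IEEE FOCS*, 2018.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probab. Theory Related Fields*, vol. 107, 1997.
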